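# Sampling of surfaces and functions among uniform outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou and Jacob showed that an irreducible bandlimited surface with $D$ Fourier coefficients is determined by $D-1$ random points on it. We study what happens when each sample lies exactly on the surface with probability $\alpha$ and is otherwise uniform in the ambient torus. The dimension $n\ge2$ and the probability $\alpha\in(0,1)$ are fixed, and the bandwidth is a growing cube.

We first prove a sharp lower bound for algorithms that use only ranks of feature matrices. For a generic surface, they need either exponentially many rank tests or asymptotically $(1-(1-\alpha)^{1/n})^{-n}D$ samples, whichever frequency sets they use. We then construct an algorithm that, given $\alpha$, recovers every irreducible surface under every nondegenerate sampling law from $(1+\varepsilon)D/\alpha$ samples, with high probability. It uses polynomially many exact real operations, with a very large constant factor. No estimator has such a guarantee with $(1-\varepsilon)D/\alpha$ samples.

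## 1. Introduction

Many learning methods assume that the data lie on a surface, but a measured point cloud often contains a large number of unrelated points. Zou and Jacob [1, 2] model the surface as the zero set of a trigonometric polynomial with $D$ coefficients. They read the coefficients off the null space of an exponential feature matrix built from $D-1$ samples. One additional point off the surface destroys this null space.

This work determines **(a)** how far the low-rank approach can be pushed when a fixed fraction $1-\alpha$ of the samples are uniform outliers, and **(b)** how many samples an arbitrary polynomial-time algorithm needs. In fixed dimension $n$, rank tests need about $(n/\alpha)^nD$ samples for a generic surface when $\alpha$ is small. A different algorithm needs only $(1+\varepsilon)D/\alpha$. Thus essentially the same number of surface points as in [1] suffices, even when they are hidden among a thousand times as many outliers. The result extends to bandlimited functions on the surface. We assume throughout that surface samples are noise-free, that $\alpha$ is known, and that arithmetic is exact.

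The closest earlier algorithm is the robust subspace recovery method of Hardt and Moitra [3], which improves on RANSAC [4]. Enlarging the lifting in order to tolerate more outliers goes back to Sudan [5], and was used for subspaces in [6]. Stronger list decoders [7, 8] and robust regression methods [9] allow adversarial errors, but they recover a polynomial from its values rather than an implicit surface from its points. We add three results to this literature. **(i)** For a generic surface, no frequency set has a smaller feature rank than a cube of the same cardinality. **(ii)** We find the exact sampling threshold of rank tests. **(iii)** We pass this threshold and reach the information-theoretic one in polynomial time, with no smoothness or randomness assumption on the surface.

## 2. Background

Let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, with $n\ge2$. For a finite set $\Gamma\subset\mathbb Z^n$, the feature map is
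$$\phi_\Gamma(x)=\big(e^{2\pi\mathrm i\,\ell\cdot x}\big)_{\ell\in\Gamma},$$
and $V_\Gamma$ is the span of its entries. The feature matrix $\Phi_\Gamma(U)$ has columns $\phi_\Gamma(x)$, $x\in U$.

Let $k\ge3$ be odd, and let $\Lambda$ be the centered cube with $D=k^n$ points. The surface is
$$\mathcal S=\{x\in\mathbb T^n:\psi(x)=0\}.$$
Here $\psi\in V_\Lambda$ is real-valued, is irreducible as a Laurent polynomial in the variables $e^{2\pi\mathrm i x_i}$, and has $\Lambda$ as the smallest box containing its frequencies. The surface may be singular or disconnected.

**Definition 1.** A probability measure $\mu$ on $\mathcal S$ is *nondegenerate* if $\mu\{g=0\}=0$ for every trigonometric polynomial $g$ that is not a multiple of $\psi$.

Every probability measure with a density with respect to surface area is nondegenerate, because the common real zeros of coprime polynomials have dimension at most $n-2$.

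We observe $N$ independent samples. Each is an *inlier*, drawn from an unknown nondegenerate $\mu$, with probability $\alpha$. Otherwise it is an *outlier*, drawn uniformly from $\mathbb T^n$. We identify sets of samples with their index sets, and write $Y$ for the inliers and $O$ for the outliers.

Let $m(\Gamma)$ be the dimension of the space of multiples of $\psi$ in $V_\Gamma$, and put $P(\Gamma)=|\Gamma|-m(\Gamma)$. Degrees add under multiplication, so a box with sides $\gamma_i$ has
$$m(\Gamma)=\prod_i(\gamma_i-k+1)_+ .$$
This is the number $|\Gamma:\Lambda|$ of [1]. In particular, $P(\Gamma)\ge D-1$ for every cube of side at least $k$.

**Lemma 2.** *Almost surely, for every finite $\Gamma$ and every set $U$ of samples,*
$$\operatorname{rank}\Phi_\Gamma(U)=\min\Big\{|\Gamma|,\ \min\{|U\cap Y|,P(\Gamma)\}+|U\cap O|\Big\}.$$

Taking $\Gamma=\Lambda$ gives the theorem of [1] that $D-1$ inliers determine $\psi$ up to scaling. Call $U$ *deficient* for $\Gamma$ if $\operatorname{rank}\Phi_\Gamma(U)<\min\{|U|,|\Gamma|\}$. By Lemma 2, this happens exactly when
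$$|U\cap Y|>P(\Gamma)\quad\text{and}\quad |U\cap O|<m(\Gamma).\tag{1}$$
Every minimal dependent subset of a deficient set therefore consists of $P(\Gamma)+1$ inliers.

## 3. Surface recovery from samples

Let $N=\lceil\nu D\rceil$ with $\nu>0$ fixed. The probability estimates below hold for $k\ge k_0$. The constants $k_0$, $C$ and $\beta>0$ depend only on $n,\alpha,\nu$. Lemma 2 and the theorems of this section are proved in the appendices.

### 3.1. Recovery by rank tests

By (1), a lifting tolerates many outliers only if $m(\Gamma)$ is large. One might hope to gain from a sparse or irregular frequency set. The next theorem rules this out.

**Theorem 3.** *For Lebesgue-almost every real $\psi\in V_\Lambda$, every finite $\Gamma\subset\mathbb Z^n$ with $m(\Gamma)\ge1$ satisfies*
$$|\Gamma|^{1/n}\ \ge\ m(\Gamma)^{1/n}+k-1.\tag{2}$$
*If $\Gamma$ is a box with $m(\Gamma)\geq 1$, then (2) holds for every $\psi$ as in Section 2. Cubes give equality.*

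A *rank algorithm* sees the data only through the numbers $\operatorname{rank}\Phi_\Gamma(U)$. It may choose the pairs $(\Gamma,U)$ adaptively and at random. It succeeds if it names $D-1$ inliers. RANSAC with the null space fit of [1] is of this kind, and so is the method of [3] applied to any exponential lifting. Methods that use derivatives of the features are not.

**Theorem 4.** *Let $\nu_*=\big(1-(1-\alpha)^{1/n}\big)^{-n}$.*

*(a) If $\nu>\nu_*$, a rank algorithm with at most $N$ tests succeeds with probability at least $1-e^{-\beta D}$, for every $\psi$ and $\mu$ as in Section 2.*

*(b) If $\nu<\nu_*$, then for almost every $\psi$ and every nondegenerate $\mu$, any rank algorithm with at most $t$ tests succeeds with probability at most $(t+1)e^{-\beta D}$. If only boxes $\Gamma$ are tested, this holds for every $\psi$.*

As $\alpha\to0$, we have $\nu_*\sim(n/\alpha)^n$. For example, with $10\%$ inliers, rank tests need about $380D$ samples for a planar curve and about $24{,}300D$ for a surface in three dimensions. Yet $10D$ samples already contain about $D$ inliers.

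### 3.2. Recovery at the optimal rate

We charge unit cost for exact real arithmetic, comparisons, square roots, sines, and uniform random draws.

**Theorem 5.** *(a) Let $\nu>1/\alpha$. There is a randomized algorithm that, given $n,k,\alpha,\nu$ and the samples, outputs $\psi$ up to scaling with probability at least $1-e^{-\beta D}$. This holds for every $\psi$ and $\mu$ as in Section 2. The algorithm uses at most $CD^{C_0}$ operations, where $C_0$ is an absolute constant.*

*(b) Let $\nu<1/\alpha$. For every estimator there are $\psi$ and $\mu$ for which it recovers $\psi$ up to scaling with probability at most $e^{-\beta D}$.*

The algorithm uses small groups of nearby samples to predict regions of small volume. It accepts the *other* samples that fall in these regions. Uniform outliers rarely do so. The difficulty is to show that many inliers can be predicted, although $\mu$ may be very uneven. To achieve this, we choose an inner product under which the local dimension of the function space is slightly below the local number of inliers not yet accepted.

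Let $\gamma$ be the largest odd integer with $\gamma^n\le(1+\alpha\nu)D/2$. Let $\Gamma$ be the centered cube of side $\gamma$, and put $G=\gamma^n$. Let $h$ be the power of two in $[1/\gamma,2/\gamma)$. We use dyadic partitions of $\mathbb T^n$ into

- *pixels* of side $\theta h$ and volume $v$,
- *blocks* of side $R_0h$,
- *$j$-cells* of side $R_jh$, for $1\le j\le J$.

Here $\theta<1\le R_0\le R_j$. These numbers, and the numbers $\sigma,\rho,\delta,\eta,\tau_j,\xi_j$ below, depend only on $n,\alpha,\nu$. They are fixed in Appendix C.1.

**Initialization.** Draw an independent uniform *node* in each pixel, and write $z(x)$ for the node of the pixel containing $x$. Call a block $B$ *heavy* if it holds more than $N\operatorname{vol}(B)/\eta$ samples. The accepted set $F$ initially consists of all samples in heavy blocks. Then repeat the following round.

**Step 1 (test).** If $F$ is deficient for $\Gamma$, find a minimal dependent subset and output a nonzero element of $V_\Lambda$ vanishing on it. Otherwise, if $|F|\ge G$ or $1/\delta$ rounds have been completed, report failure.

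**Step 2 (rescale).** Let $H$ be the space of real elements of $V_\Gamma$ vanishing on $F$. Its dimension is $d=G-|F|$. Let $N_B$ count the unaccepted samples in block $B$, and set
$$a_B=1+\big(N_B-(1-\alpha)N\operatorname{vol}B\big)_+,\qquad \kappa=\frac{d}{\sum_Ba_B},\qquad p_z=\frac{\kappa a_Bv}{\operatorname{vol}B}\quad(z\in B).$$
Report failure unless $\sigma/(2\rho)\le\kappa\le1$.

Positive weights on the nodes define an inner product $\langle f,g\rangle=\sum_zw_zf(z)g(z)$ on $H$. Let $K_x\in H$ represent evaluation at $x$, and let $e_x=K_x/\|K_x\|$, with $e_x=0$ if $K_x=0$. Using frame scaling [10], choose the weights so that
$$\omega_z:=w_z\|K_z\|^2\quad\text{satisfies}\quad|\omega_z-p_z|\le\delta p_z\quad\text{for all nodes }z.\tag{3}$$

**Step 3 (predict).** For each $j$ and each node $z$, with $Q$ the $j$-cell containing $z$, put
$$\lambda_j(z)=\sum_{z'\notin Q}\omega_{z'}\langle e_z,e_{z'}\rangle^2 .$$
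Define the exceptional region
$$E_j=\{x:\ \|e_x-e_{z(x)}\|>\xi_j\ \text{ or }\ \lambda_j(z(x))>\xi_j^2/2\}.$$
For a set $T$ of unaccepted samples in a $j$-cell $Q$, let $\Omega(Q,T)$ be the union of the pixels of $Q$ whose nodes satisfy
$$\operatorname{dist}\big(e_z,\operatorname{span}\{e_x:x\in T\}\big)\le\tau_j .$$
Call $T$ *legal* if $\operatorname{vol}\Omega(Q,T)\le\eta\operatorname{vol}Q$. The empty set is legal. The samples *predicted* by $T$ are the samples of $Q$, not in $F\cup T$, that lie in $E_j\cup\Omega(Q,T)$. In each cell, find by exhaustive search a legal $T$ that predicts the most samples.

**Step 4 (accept).** Choose the $j$ with the most predicted samples in total, and add these samples to $F$.

Each exhaustive search involves a bounded number of points, so the algorithm is polynomial in $D$. The bounds come from a long recursion and are enormous. The theorem locates the asymptotic threshold, and we do not claim that the algorithm is practical.

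## 4. Local representation of functions

Let $\Gamma\supset\Lambda$ now be any finite frequency set. The restrictions of $V_\Gamma$ to $\mathcal S$ form a space of dimension $P(\Gamma)$, which is the number of anchor points needed for the representation in [1]. By Theorem 3, almost every $\psi$ satisfies
$$P(\Gamma)\ge|\Gamma|-\big(|\Gamma|^{1/n}-k+1\big)^n .$$
Thus the saving in parameters that [1] obtains for cubes is the largest possible for a generic surface. Uniform outliers cost essentially only the factor $1/\alpha$.

**Proposition 6.** *Let $f\in V_\Gamma$, $\nu>1/\alpha$ and $k\ge k_0$. Suppose that each inlier $x$ carries the label $f(x)$ and that outliers carry arbitrary labels. With probability at least $1-e^{-\beta D}$, both $\mathcal S$ and $f|_{\mathcal S}$ can be recovered from $\lceil\nu(P(\Gamma)+1)\rceil$ samples, using a number of operations polynomial in $|\Gamma|$.*

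*Proof.* Since $V_\Lambda\subset V_\Gamma$, we have $P(\Gamma)+1\ge D$. Apply Theorem 5 to the first $\lceil\nu D\rceil$ samples, and discard all samples at which $\psi\ne0$. Almost surely this leaves exactly the inliers. By Hoeffding's inequality, at least $P(\Gamma)$ remain with the stated probability. By Lemma 2, any element of $V_\Gamma$ interpolating their labels differs from $f$ by a multiple of $\psi$. ∎

## 5. Conclusion

For noise-free surface samples mixed with uniform outliers in fixed dimension, rank tests have sampling threshold $\nu_*D$ on generic surfaces. The threshold for unrestricted estimators is $D/\alpha$, and it is attained in polynomial time for every irreducible surface. It remains open whether this rate can be reached with moderate constants, or when the outlier density is unknown.

## Appendix A. Rank tests

**Proof of Lemma 2.** Fix $\Gamma$ and $U$, and condition on which samples are inliers. Reveal the inliers of $U$ one at a time, followed by its outliers. Consider the space of $g\in V_\Gamma$ vanishing at the points revealed so far.

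While its dimension exceeds $m(\Gamma)$, it contains a non-multiple of $\psi$, so the next inlier almost surely lowers the dimension by one. Once it equals the space of multiples of $\psi$, inliers have no effect. Each outlier almost surely lowers a positive dimension by one. Finally, there are only countably many pairs $(\Gamma,U)$. ∎

**Proof of Theorem 3.** For boxes, (2) is the Brunn–Minkowski inequality for a box with sides $\gamma_i-k+1$ and a cube of side $k-1$.

Now fix any $\Gamma$ and enclose it in a large box. The multiples of $\psi$ supported in this box are the products $\psi g$, with $g$ supported in a fixed smaller box. Hence $m(\Gamma)$ is the nullity of the map sending $g$ to the coefficients of $\psi g$ outside $\Gamma$. The matrix of this map is linear in $\psi$, so its nullity is minimal outside a proper algebraic subset of $V_\Lambda$. This subset meets the real-valued elements in a null set.

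There are countably many $\Gamma$, so it suffices to prove (2) for one polynomial with bounding box $\Lambda$, which may be reducible. In the variables $X_i=e^{2\pi\mathrm i x_i}$, we take $\prod_i(X_i-1)^{k-1}$, multiplied by a monomial.

A nonzero multiple $\sum b_\ell X^\ell$ of $(X-1)^{k-1}$ has at least $k$ terms. Indeed, it satisfies the Vandermonde system $\sum b_\ell\ell^s=0$ for $0\le s\le k-2$. In one variable, a multiple is therefore determined by all but $k-1$ of its coefficients. This gives (2) for $n=1$.

We proceed by induction, using a slicing argument familiar from product codes [11]. Write each multiple supported in $\Gamma$ as $\sum_\ell g_\ell X_n^\ell$. For fixed $\ell$, the $g_\ell$ form a space of multiples of $\prod_{i<n}(X_i-1)^{k-1}$, supported in a slice of $\Gamma$. Let $r_1\ge\dots\ge r_s>0$ be the nonzero dimensions of these spaces. A multiple with at most $k-1$ nonzero slices is zero, so $s\ge k$ and $m(\Gamma)\le\sum_{j\ge k}r_j$. The set
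$$\mathcal A=\bigcup_{j=k}^s\big[0,r_j^{1/(n-1)}\big]^{n-1}\times[j-k,\,j-k+1]$$
therefore has volume at least $m(\Gamma)$.

The set $\mathcal A+[0,k-1]^n$ has heights in $[0,s]$. Only indices $j\ge i$ contribute at a height in $(i-1,i)$, so the section there lies in a cube of side $r_i^{1/(n-1)}+k-1$. The induction hypothesis and the Brunn–Minkowski inequality give
$$|\Gamma|\ge\sum_{i=1}^s\big(r_i^{1/(n-1)}+k-1\big)^{n-1}\ge\operatorname{vol}\big(\mathcal A+[0,k-1]^n\big)\ge\big(m(\Gamma)^{1/n}+k-1\big)^n.\qquad∎$$

**Proof of Theorem 4.** The number $(1-\nu^{-1/n})_+^n$ is greater than $1-\alpha$ if $\nu>\nu_*$, and less than $1-\alpha$ if $\nu<\nu_*$.

(a) This is the argument of [3] applied to an enlarged lifting. Let $\Gamma$ be a cube of side $\lfloor N^{1/n}\rfloor$, and let $U$ consist of the first $|\Gamma|$ samples. Then $m(\Gamma)/|\Gamma|\to(1-\nu^{-1/n})^n>1-\alpha$. By Hoeffding's inequality, $|U\cap O|<m(\Gamma)$ with the stated probability, and then (1) holds. Pass through $U$ once, deleting each point whose removal leaves a dependent set. What remains is minimal dependent, so it consists of $P(\Gamma)+1\ge D$ inliers.

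(b) Suppose that $U$ is deficient for some $\Gamma$ satisfying (2), and put $o=|U\cap O|$. The function $s\mapsto(s^{1/n}+k-1)^n-s$ is increasing. Thus (1) and (2) give $|U\cap Y|>(o^{1/n}+k-1)^n-o$. It follows that
$$|U|>(k-1)^n,\qquad \frac{o}{|U|}<\Big(1-\frac{k-1}{N^{1/n}}\Big)^n .$$
For large $k$, the last bound is below $1-\alpha$ by a fixed margin. By Hoeffding's inequality, a fixed $U$ is therefore deficient with probability at most $e^{-\beta D}$.

Fix the algorithm's random choices, and run it with the answer $\min\{|U|,|\Gamma|\}$ to every test. This produces at most $t$ fixed tests and a fixed output. The true run departs from this one with probability at most $te^{-\beta D}$. The fixed output consists of inliers with probability $\alpha^{D-1}$. Decreasing $\beta$ if necessary finishes the proof. ∎

## Appendix B. Two auxiliary lemmas

**Lemma 7.** *For $R\ge1$ and $\zeta>0$ there is $A=A(n,R,\zeta)\ge1$, independent of $\gamma$, with the following property. Let $f$ be a trigonometric polynomial with frequencies in the centered cube of side $\gamma$ and with values in a Hilbert space. Then, for all $x$ outside a set of volume at most $\zeta$,*
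$$\|f(x+s)\|\le A\|f(x)\|\qquad\text{for all }s\in\mathbb C^n\text{ with }|s|_\infty\le Rh.\tag{4}$$

*Proof.* First let $n=1$, and let $f\neq0$ be scalar. Write $f(x)=w^{-(\gamma-1)/2}p(w)$, where $w=e^{2\pi\mathrm ix}$ and $p$ has fewer than $\gamma$ roots $r_l$. The shift by $s$ changes the prefactor by a bounded factor. It replaces $w$ by $w(1+t)$, with $|t|\le C_R/\gamma$. Put $b_l=w/(w-r_l)$. Since $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$,
$$\Big|\frac{p(w(1+t))}{p(w)}\Big|\le\exp\Big(|t|\,\Big|\sum_l b_l\Big|+\frac{|t|^2}2\sum_l|b_l|^2\Big).$$
It suffices to bound the two sums by $C_\zeta\gamma$ and $C_\zeta\gamma^2$ outside a set of measure $\zeta$.

If $|r_l|\ge1$, then $\frac12-b_l=\frac{r_l+w}{2(r_l-w)}$ is analytic in the unit disc, has positive real part, and equals $\frac12$ at $0$. If $|r_l|<1$, then on the circle $b_l-\frac12$ is the conjugate of such a function. A sum $u$ of such functions satisfies $|u|^{1/2}\le\sqrt2\operatorname{Re}u^{1/2}$, which gives Kolmogorov's bound $\int|u|^{1/2}dx\le\sqrt{2u(0)}$. Hence $\int|\sum b_l|^{1/2}dx=O(\sqrt\gamma)$, and Markov's inequality handles the first sum.

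For the second sum, remove all $x$ with $|w-r_l|\le\epsilon/\gamma$ for some $l$. They have measure $O(\epsilon)$. On the remaining set, $\int|b_l|^2dx=O(\gamma/\epsilon)$ for every $l$. Take $\epsilon$ to be a small multiple of $\zeta$ and apply Markov's inequality.

Next let $n=1$ and let $f$ be vector-valued. Its values lie in a finite-dimensional space. Let $g$ be a standard complex Gaussian vector in that space. Suppose that $\|f(x+s)\|>4A\|f(x)\|$. With probability at least $1/2$, we have both $|\langle f(x+s),g\rangle|\ge\|f(x+s)\|/2$ and $|\langle f(x),g\rangle|\le2\|f(x)\|$. In that case the scalar polynomial $\langle f,g\rangle$ violates (4) at $x$. By Fubini's theorem, the scalar result with $(A,\zeta)$ gives the vector result with $(4A,2\zeta)$.

For general $n$, put $f_0=f$ and let $f_i(x)$ be the function
$$(t_1,\dots,t_i)\mapsto f\big(x+2Rh\,(e^{2\pi\mathrm it_1},\dots,e^{2\pi\mathrm it_i},0,\dots,0)\big)$$
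in the vector-valued space $L^2([0,1]^i)$. Each $f_i$ is again a Hilbert-valued trigonometric polynomial with frequencies in the same cube. Apply the one-variable result to $f_{i-1}$ along the $i$-th coordinate, with parameters $2R$ and $\zeta/n$. It gives $\|f_i(x)\|\le A'\|f_{i-1}(x)\|$ outside a set of volume $\zeta/n$. Finally, Cauchy's formula gives $\|f(x+s)\|\le2^n\|f_n(x)\|$ for $|s|_\infty\le Rh$. ∎

**Lemma 8.** *Let $\delta,\tau\in(0,1)$ and $\xi>0$ satisfy $(2\xi)^{2\delta}\le\tau^2/8$. Suppose that $r$ unit vectors lie within $2\xi$ of a subspace $W$, and that each is at distance at least $\tau/2$ from the span of its predecessors. Then $r\le\dim W+\delta r$.*

*Proof.* Let $w=\dim W$, and assume $r>w$. The Gram matrix has trace $r$ and determinant at least $(\tau/2)^{2r}$. Its $r-w$ smallest eigenvalues sum to at most $r(2\xi)^2$. Applying the arithmetic–geometric mean inequality to the two groups of eigenvalues gives
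$$(\tau/2)^{2r}\le\Big(\frac rw\Big)^w\Big(\frac{r(2\xi)^2}{r-w}\Big)^{r-w}\le2^r(2\xi)^{2(r-w)},$$
where the first factor is $1$ if $w=0$. Thus $(2\xi)^{2\delta r}\le(2\xi)^{2(r-w)}$. Since $2\xi<1$, we get $r-w\le\delta r$. ∎

## Appendix C. Proof of Theorem 5

### C.1. Constants

Let $\alpha\nu>1$, and let $\Gamma$ and $G$ be as in Section 3.2. The ratio $G/D$ tends to $(1+\alpha\nu)/2$, which lies strictly between $1$ and $\alpha\nu$. Hence there are $\sigma\in(0,1)$ and $\rho\ge1$ such that, for large $k$,
$$m(\Gamma)\ge2\sigma G,\qquad\alpha N\ge(1+2\sigma)G,\qquad N\le\rho G.$$
Choose, in this order,

- $\delta\le\sigma^2/(48\rho)$, with $1/\delta$ an integer;
- a power of two $R_0$ with $R_0^n\ge4\rho/\delta^2$;
- $\eta>0$ with $(2\eta)^{\delta^2/2}\le12^{-\rho}/(2e)$.

Put
$$a_*=1+\frac{\rho(2R_0)^n}{\eta},\qquad c_*=\frac{\sigma}{4\rho(2R_0)^n},\qquad\zeta=\frac{\delta\eta}{10a_*},\qquad J=\lceil1/\zeta\rceil .$$

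Start with $\tau_1=\delta$. Given $\tau_j$, define $\xi_j$ by $(2\xi_j)^{2\delta}=\tau_j^2/8$, so that $\xi_j\le\tau_j/2$. Choose a power of two $R_j\ge R_0$, and define $A_j$ and $\tau_{j+1}$, so that
$$\sqrt{R_j}\ge\frac{22na_*}{c_*\zeta\xi_j^2},\qquad A_j=A(n,R_j,\zeta),\qquad\tau_{j+1}=\frac{\tau_j}{4A_j^2}.\tag{5}$$
Finally, choose a power of two $\theta<1$ with $a_*\theta^n\le1$ and $8A_j\theta\le\xi_j$ for all $j\le J$. Take $k$ large enough that every $R_jh\le1/2$.

### C.2. The weights and the running time

Call a state $(F,(a_B))$ *valid* if the features of $F$ are independent, $|F|<G$, $1\le a_B\le a_*$ for all $B$, and $\sigma/(2\rho)\le\kappa\le1$. Samples in heavy blocks are accepted at the start, so every state in which the algorithm computes weights is valid.

We use the following theorem of Dadush and Ramachandran [10, Theorem 2.4]. The existence of such weights goes back to Barthe [12].

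> Let $u_1,\dots,u_M$ span $\mathbb R^d$. Let $p_i>0$ satisfy $\sum_i p_i=d$ and $\sum_{i\in I}p_i\le\operatorname{rank}\{u_i:i\in I\}$ for all $I$. A deterministic algorithm finds, in $\operatorname{poly}(M,\log(1/\epsilon))$ operations, weights $w_i>0$ such that every number $w_iu_i^T(\sum_lw_lu_lu_l^T)^{-1}u_i$ is within $\epsilon$ of $p_i$.

In a valid state, $p_z\le a_*\theta^n\le1$ and $\sum p_z=d$. The nodes have densities and are independent of each other and of the samples. As in Lemma 2, almost surely any $d$ of them give independent evaluation functionals on $H$, for every $F$. The theorem therefore applies and yields (3). We choose the basis of $H$ by a fixed rule, so the weights depend only on the state, the samples in $F$, and the nodes.

Since $1/G\le\operatorname{vol}B\le(2R_0)^n/G$, every valid state satisfies
$$\sum_z\omega_z\,e_z\otimes e_z=I_H,\qquad c_*Gv\le\omega_z\le2a_*Gv.\tag{6}$$

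There are $O(G)$ nodes, and a $j$-cell holds at most $\rho(2R_j)^n/\eta$ unaccepted samples. The number of rounds is bounded, and so is the reciprocal of the required accuracy $\delta\min p_z$. This proves the bound on the running time.

### C.3. Localization

Fix a valid state and an index $j$, and drop $j$ from $R,A,\xi,\lambda$. For a cell $Q$, write $\omega(Q)=\sum_{z\in Q}\omega_z$.

Let $f\ne0$ be as in Lemma 7. Call a pixel *$f$-regular* if it contains a point $x_0$ satisfying (4). The other pixels have total volume at most $\zeta$. In an $f$-regular pixel, the Schwarz lemma gives $\|f(x)-f(x_0)\|\le2A\theta\|f(x_0)\|$, and $f(x_0)\neq0$. Hence, if $z$ is the node of that pixel, $x$ lies in the pixel, and $x'$ lies in the same cell, then
$$\Big\|\frac{f(x)}{\|f(x)\|}-\frac{f(z)}{\|f(z)\|}\Big\|\le8A\theta\le\xi,\qquad\|f(x')\|\le2A\|f(z)\|.\tag{7}$$

The next lemma uses Landau's comparison of the trace of an operator with the trace of its square [13]. We have no explicit formula for the kernel. We use a low-rank commutator instead, an idea familiar from orthogonal polynomial ensembles [14].

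**Lemma 9.** *In every valid state, $\operatorname{vol}E_j\le2\zeta$. Moreover, there are subspaces $W_Q\subset H$ such that*
$$\sum_Q\big(\dim W_Q-\omega(Q)\big)_+\le\delta G,\qquad\operatorname{dist}(e_x,W_Q)\le2\xi\quad\text{for }x\in Q\setminus E_j.$$

*Proof.* The matrix $\Pi_{zz'}=\sqrt{\omega_z\omega_{z'}}\langle e_z,e_{z'}\rangle$ is the orthogonal projection onto the vectors $(\sqrt{w_z}\,g(z))_z$, where $g$ ranges over the complexification $H_{\mathbb C}$. Put
$$\Delta=\sum_z\omega_z\lambda(z)=\sum_{z,z'\text{ in different cells}}\Pi_{zz'}^2 .$$

Multiplication by $e^{2\pi\mathrm i\ell x_i}$ preserves vanishing on $F$. It moves at most $|\ell|\gamma^{n-1}$ frequencies out of $\Gamma$. It therefore maps a subspace of $H_{\mathbb C}$ of codimension at most $|\ell|\gamma^{n-1}$ into $H_{\mathbb C}$. Let $\mathcal U$ be the corresponding diagonal unitary matrix on the nodes. Then $(I-\Pi)\mathcal U\Pi$ is a contraction of rank at most $|\ell|\gamma^{n-1}$, so
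$$\sum_{z,z'}\Pi_{zz'}^2\big(1-\cos2\pi\ell(z_i-z_i')\big)=\|(I-\Pi)\mathcal U\Pi\|_{\rm HS}^2\le|\ell|\gamma^{n-1}.$$

Average this over $|\ell|\le L$, where $L=\lceil1/(\sqrt R\,h)\rceil\le2\gamma/\sqrt R$. If $z_i$ and $z_i'$ are at distance at least $\sqrt R\,h$ on the circle, the average of the cosines is at most $1/(4L\sqrt R\,h)\le1/4$. The pairs that are this far apart in some coordinate thus contribute at most $\frac43nL\gamma^{n-1}\le3nG/\sqrt R$ to $\Delta$.

In every other contributing pair, $z$ is within $\sqrt R\,h$ of the boundary of its cell. The pixels of these nodes have volume at most $4n/\sqrt R$. Since $\sum_{z'}\Pi_{zz'}^2=\omega_z$, (6) bounds their contribution by $8na_*G/\sqrt R$. By (5),
$$\Delta\le11na_*G/\sqrt R\le c_*\zeta\xi^2G/2 .$$

By the lower bound in (6), the pixels with $\lambda(z)>\xi^2/2$ have volume at most $\zeta$. The map $K:x\mapsto K_x$ is a nonzero $H$-valued trigonometric polynomial with frequencies in $\Gamma$. By (7), the set where $\|e_x-e_{z(x)}\|>\xi$ also has volume at most $\zeta$. Thus $\operatorname{vol}E_j\le2\zeta$.

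Let $M_Q=\sum_{z\in Q}\omega_z\,e_z\otimes e_z$. Then $0\le M_Q\le I$, $\operatorname{tr}M_Q=\omega(Q)$, and $\sum_Q\operatorname{tr}(M_Q-M_Q^2)=\Delta$. Let $W_Q$ be spanned by the eigenvectors of $M_Q$ with eigenvalue at least $1/2$. Since $1\le t+2t(1-t)$ on $[1/2,1]$,
$$\sum_Q(\dim W_Q-\omega(Q))_+\le2\Delta\le\delta G.$$
For a node $z\in Q$, we also have
$$\operatorname{dist}(e_z,W_Q)^2\le2\langle(I-M_Q)e_z,e_z\rangle=2\lambda(z).$$
The last assertion now follows from the definition of $E_j$. ∎

### C.4. Few outliers are accepted

Part (ii) of the next lemma is a sample compression argument in the style of [15].

**Lemma 10.** *With probability at least $1-e^{-\beta D}$, both of the following hold.*

*(i) $|Y|\ge(1+\sigma)G$, and $\sum_B\big||O\cap B|-(1-\alpha)N\operatorname{vol}B\big|\le\delta G$.*

*(ii) The initialization accepts fewer than $\delta^2G/2$ outliers, and so does each round.*

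*Proof.* (i) The first bound is Hoeffding's inequality. There are at most $G/R_0^n$ blocks, so the expectation of the sum is at most
$$\sum_B\sqrt{N\operatorname{vol}B}\le\sqrt{NG/R_0^n}\le\delta G/2.$$
Changing one sample changes the sum by at most $2$, so the bounded differences inequality applies.

(ii) Fix disjoint index sets $F,T$, an index $j$, and nonnegative integers $(N_B)$ with sum at most $N$. There are at most $J\,3^N2^{N+G}$ choices. The integers $N_B$ are treated as parameters and need not equal the true counts.

If the resulting state is valid, form the union of $E_j$ with the sets $\Omega(Q,T\cap Q)$ for which $T\cap Q$ is legal. Otherwise take the empty region. By Lemma 9, the region has volume at most $2\zeta+\eta\le2\eta$. It depends only on the fixed parameters, the nodes, and the samples indexed by $F\cup T$.

Conditionally on these, each remaining sample is independently an outlier in the region with probability at most $2\eta$. The probability that this happens for at least $\delta^2G/2$ samples is at most $2^N(2\eta)^{\delta^2G/2}$.

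The same bound holds for each of the at most $2^G$ unions of blocks with volume at most $\eta$. The union of the heavy blocks is one of these. Every region used by the algorithm has now been covered, and the total failure probability is at most
$$(J+1)\,12^N2^G(2\eta)^{\delta^2G/2}\le(J+1)e^{-G}.\qquad∎$$

### C.5. Every round makes progress

**Lemma 11.** *Assume Lemma 10(i). Suppose that the current accepted set $F$ satisfies $|F\cap O|\le\delta G$ and is not deficient. Then the state is valid, and Steps 2–4 accept at least $\delta G$ new samples.*

*Proof.* **Dimension counts.** We have $|F\cap O|<m(\Gamma)$, so (1) gives $|F\cap Y|\le P(\Gamma)$. Hence $|F|<G$, and the features of $F$ are independent. Let $H_0$ be the space of multiples of $\psi$ in $H$. Inliers impose no condition on multiples of $\psi$, so
$$d\ge\dim H_0\ge m(\Gamma)-\delta G\ge\sigma G.$$

Let $u_B$ count the unaccepted inliers in $B$. There are at most $\delta G$ blocks and at most $\delta G$ accepted outliers. Together with Lemma 10(i), this gives
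$$\sum_B|a_B-u_B|\le3\delta G.\tag{8}$$
Also $\sum u_B\ge(1+\sigma)G-|F|=d+\sigma G$. It follows that $(1+\sigma/2)d\le\sum a_B\le2\rho G$. Therefore $\sigma/(2\rho)\le\kappa\le(1+\sigma/2)^{-1}$, and the state is valid.

Write $a_Q$ and $u_Q$ for the sums over the blocks of a cell $Q$. By (3), $\omega(Q)\le(1+\delta)\kappa a_Q$. Since $\delta\le\sigma/5$,
$$a_Q\ge(1+\sigma/4)\,\omega(Q).\tag{9}$$

**Choice of scale.** Let $K^0_x$ be the orthogonal projection of $K_x$ onto $H_0$, and put $q(z)=\|K^0_z\|/\|K_z\|\in[0,1]$. By (6),
$$\sum_z\omega_zq(z)^2=\dim H_0\ge\sigma G.\tag{10}$$
The intervals $(\tau_{j+1},\tau_j]$ are disjoint. We can therefore fix $j\le J$ such that the pixels with $q(z)\in(\tau_{j+1},\tau_j]$ have volume at most $\zeta$.

Call a node *regular* if its pixel is both $K$-regular and $K^0$-regular at this scale. The pixels of the irregular nodes have volume at most $2\zeta$. By (7), regular nodes $z,z'$ in the same $j$-cell satisfy
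$$q(z')\ge q(z)/(4A_j^2).\tag{11}$$
Call a node *bad* if it is irregular or has $q(z)\in(\tau_{j+1},\tau_j]$. The pixels of the bad nodes have volume at most $3\zeta$.

Call a $j$-cell *active* if at most a fraction $\eta$ of its nodes have $q\le\tau_j$. Suppose that an inactive cell contains a regular node with $q>\tau_j$. By (11), all its regular nodes have $q>\tau_{j+1}$. All its nodes with $q\le\tau_j$ are then bad, so more than a fraction $\eta$ of its nodes are bad. Such cells have total volume at most $3\zeta/\eta$.

The nodes with $q>\tau_j$ in inactive cells thus have pixels of total volume at most $2\zeta+3\zeta/\eta\le5\zeta/\eta$. By (6), they contribute at most $10a_*G\zeta/\eta=\delta G$ to (10). The nodes with $q\le\tau_j\le\delta$ contribute at most $\delta G$. Hence
$$\sum_{Q\text{ active}}\omega(Q)\ge(\sigma-2\delta)G\ge\sigma G/2.\tag{12}$$

**A good legal set in each active cell.** Let $Q$ be active, and start with $T=\emptyset$. Scan the unaccepted inliers $y\in Q\setminus E_j$, and add $y$ to $T$ whenever
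$$\operatorname{dist}\big(e_{z(y)},\operatorname{span}\{e_x:x\in T\}\big)>\tau_j .$$
At the end, $T$ predicts every unaccepted inlier of $Q$ that is not in $T$.

Each selected $e_y$ is a unit vector at distance at least $\tau_j-\xi_j\ge\tau_j/2$ from the span of its predecessors. By Lemma 9, it lies within $2\xi_j$ of $W_Q$. Lemma 8 gives $|T|\le\dim W_Q+\delta u_Q$.

Every element of $H_0$ vanishes at the inliers, so $\operatorname{span}\{e_x:x\in T\}$ is orthogonal to $H_0$. Every node in $\Omega(Q,T)$ therefore has $q\le\tau_j$. Since $Q$ is active, $T$ is legal.

The algorithm maximizes over all legal sets and all $j$. By (8), Lemma 9, (9) and (12), the number of samples it accepts is at least
$$\begin{aligned}\sum_{Q\text{ active}}\big(u_Q-\dim W_Q-\delta u_Q\big)&\ge\sum_{Q\text{ active}}\big(a_Q-\omega(Q)\big)-(4+\rho)\delta G\\&\ge\Big(\frac{\sigma^2}{8}-5\rho\delta\Big)G\ \ge\ \delta G.\qquad∎\end{aligned}$$

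### C.6. Completion of the proof

**Part (a).** Assume the events of Lemmas 2 and 10. The initialization and at most $1/\delta$ rounds accept at most $(1+1/\delta)\delta^2G/2\le\delta G$ outliers in total. By Lemma 11, as long as $F$ is not deficient we have $|F|<G$, and the next round adds at least $\delta G$ samples. So $F$ is deficient after at most $1/\delta$ rounds. Step 1 then finds $P(\Gamma)+1\ge D$ inliers. By Lemma 2, they determine $\psi$ up to scaling.

**Part (b).** Draw $\psi$ uniformly from a small ball around $\cos2\pi x_1$ in the real elements of $V_\Lambda$. Its zero set is nonempty, and its gradient does not vanish there. By Bertini's theorem, $\psi$ is almost surely irreducible, and its bounding box is almost surely $\Lambda$. Let $\mu$ be normalized surface area.

Since $\alpha\nu<1$, the number $t$ of inliers is at most $D-2$ with probability at least $1-e^{-\beta D}$. Condition on such a set of inlier indices, on the outliers, and on the estimator's random choices. The law of $(\psi,y_1,\dots,y_t)$ has a density on the smooth manifold
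$$\{(\psi,y_1,\dots,y_t):\ \psi(y_1)=\dots=\psi(y_t)=0\}.$$
By Lemma 2, the features of the $y_i$ are almost surely independent. Where they are independent, this manifold is an open subset of a vector bundle over the tuples $(y_i)$, with fibres of dimension $D-t\ge2$. The estimator is correct on at most one line in each fibre. By Fubini's theorem, it is correct with conditional probability zero.

Its success probability, averaged over $\psi$, is therefore at most $e^{-\beta D}$. The same bound then holds for at least one pair $(\psi,\mu)$. ∎

## References

[1] Q. Zou and M. Jacob, "Sampling of surfaces and functions in high dimensional spaces," arXiv:1903.00965, 2019.

[2] Q. Zou and M. Jacob, "Recovery of surfaces and functions in high dimensions: sampling theory and links to neural networks," arXiv:2005.12860, 2020.

[3] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *COLT*, 2013; arXiv:1211.1041.

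[4] M. A. Fischler and R. C. Bolles, "Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography," *Comm. ACM*, vol. 24, 1981.

[5] M. Sudan, "Decoding of Reed Solomon codes beyond the error-correction bound," *J. Complexity*, vol. 13, 1997.

[6] A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan, "Smoothed analysis in unsupervised learning via decoupling," in *FOCS*, 2019.

[7] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inform. Theory*, vol. 45, 1999.

[8] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity," arXiv:2609.08005, 2026.

[9] V. Arora, A. Bhattacharyya, M. Boban, V. Guruswami, and E. Kelman, "Outlier robust multivariate polynomial regression," arXiv:2403.09465, 2024.

[10] D. Dadush and A. Ramachandran, "Strongly polynomial frame scaling to high precision," in *SODA*, 2024; arXiv:2402.04799.

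[11] V. K. Wei and K. Yang, "On the generalized Hamming weights of product codes," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[12] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[13] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[14] J. Breuer and M. Duits, "The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles," *Adv. Math.*, vol. 265, 2014.

[15] N. Littlestone and M. Warmuth, "Relating data compression and learnability," technical report, University of California, Santa Cruz, 1986.
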